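\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,cite,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Oo}{\mathcal O}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\B}{\mathcal B}
\newcommand{\Y}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Minimax rates and posterior consistency for a parabolic inverse problem without a priori bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what can be learnt from $N$ noisy point values of the solution $u_f$ of
\begin{align*}
\begin{cases}
\partial_tu-\frac12\Delta u+fu=0 & \text{on }\Oo\times(0,T),\\
u=g & \text{on }\partial\Oo\times(0,T),\\
u(\cdot,0)=u_0 & \text{on }\Oo\subset\R^d,
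\end{cases}
\end{align*}
when the absorption term $f=f(x)$ is nonnegative but no bound on its size or smoothness is available. We determine the minimax $L^2$-rates for $u_f$, up to constants, in every dimension. On the whole cylinder the rate is $N^{-1/3}$ for $d=1$ and $N^{-1/(2d)}$ for $d\geq2$. In the interior it is $N^{-2/(4+d)}$ for $d\leq3$, $N^{-1/4}(\log N)^{1/2}$ for $d=4$, and $(\log N/N)^{1/d}$ for $d\geq5$. We also prove that $u_f$ determines the operator $(-\frac12\Delta+f)^{-1}$ H\"older continuously, with one constant for all $f\geq0$. It follows that every prior whose support contains the truth is consistent for the solution and for this operator. Unpenalised maximum likelihood attains the optimal global rate when $d=1$, whereas for $d\geq2$ it converges to the solution without absorption, whatever the true $f$ is.
\end{abstract}

\tableofcontents

\section{Introduction}

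The coefficients of a partial differential equation (PDE) often have to be inferred from finitely many noisy values of one solution. Writing $u_f$ for the solution with coefficient $f$, a standard model for such data is
\begin{align}\label{eq:model}
Y_i=u_f(Z_i)+\sigma W_i,\qquad i=1,\dots,N,
\end{align}
with design points $Z_i$ and independent standard Gaussian errors $W_i$. The map $f\mapsto u_f$ is nonlinear, and the constants in its usual continuity and stability estimates grow with a norm of $f$. Much of the statistical theory is therefore concerned with keeping such a norm under control, by a penalty \cite{NGW} or by shrinking a Gaussian prior as $N$ grows \cite{MNP,GN}.

For the heat equation with absorption,
\begin{align}\label{eq:pde}
\begin{cases}
\partial_tu-\frac12\Delta u+fu=0 & \text{on }Q=\Oo\times(0,T),\\
u=g & \text{on }\Sigma=\partial\Oo\times(0,T),\\
u(\cdot,0)=u_0 & \text{on }\Oo,
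\end{cases}
\end{align}
this programme was carried out by Kekkonen \cite{Kek}. For $f\in H^\alpha(\Oo)$ with $\alpha>2+d/2$, rescaled Gaussian priors recover $u_f$ at the rate $N^{-(\alpha+2)/(2\alpha+4+d)}$, and their truncated versions recover $f$ at the minimax rate. Later work on this equation and its stationary version includes adaptive procedures based on a reduction to a linear problem \cite{KSV}, polynomial-time estimators \cite{Wang}, a semiparametric Bernstein--von Mises theorem \cite{MMV}, and adaptive truncated priors that need no rescaling \cite{GS}. Minimax rates for regression under an approximate PDE constraint are given in \cite{Dou}. The rates in all these papers refer to smoothness classes.

One estimate in \cite{Kek} involves no norm of $f$: by the Feynman--Kac formula, $u_f$ is bounded uniformly over all positive $f$. This suggests the question studied here. \emph{How much regularisation does the sign of $f$ provide by itself?} We take as parameter space the whole cone of nonnegative continuous functions, which contains arbitrarily good approximations of perfectly absorbing obstacles of any shape.

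We show that $u_f$ can be estimated at a polynomial rate uniformly over this cone, and we find the exact order of the metric entropy and of the minimax risk. In the interior and for $d\leq3$, the rate is the value at $\alpha=0$ of the rate in \cite{Kek}. From dimension four on, clouds of small obstacles make it strictly slower. On the whole cylinder it is determined by layers along the parabolic boundary, even though $g$ and $u_0$ are known. For $d\geq2$ the function $f$ cannot be estimated uniformly in any norm, but the operator $-\frac12\Delta+f$ can, in the norm resolvent sense. This follows from a stability estimate with no a priori condition other than $f\geq0$. Consequently posterior contraction, in these losses, requires no rescaling, truncation or tail condition on the prior. Maximising the likelihood, on the other hand, works only for $d=1$.

Several earlier ideas enter. Compactness of the cone of nonnegative potentials, and the fact that a single positive solution detects convergence of the resolvents, are known in qualitative form from the theory of relaxed Dirichlet problems \cite{DM,DG}. The quantitative versions known to us compare nested domains \cite{Buc} or a domain with a ball \cite{AKN}. We compare two arbitrary potentials by means of the monotonicity formula of \cite{ACF,CJK}. Our obstacles have the critical size found in \cite{RT,CM}. On the statistical side, $f\geq0$ acts as a shape constraint, and boundary-dominated rates are familiar from convex regression \cite{HW}. It is also known that boundedness restores polynomial rates on smoothness classes that do not embed compactly in the loss space \cite{GL,ALM}, and those results suggest the exponent $1/d$ for bounded functions with two derivatives in $L^1$. Here we show that solutions of \eqref{eq:pde} have comparable regularity uniformly in $f$, that the time variable adds nothing to the interior entropy, and that the resulting bounds, logarithms included, are attained by solutions.

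Section \ref{sec:setting} describes the model. The theorems are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}.

\section{A statistical inverse problem with unrestricted absorption}\label{sec:setting}

\subsection{Function spaces and metric entropy}

Let $\Oo\subset\R^d$, $d\geq1$, be bounded, open and connected with smooth boundary, and put $\varrho(x)=\operatorname{dist}(x,\partial\Oo)$. We fix an interior cylinder
\[
Q'=\omega\times(t_0,t_1),\qquad \emptyset\neq\omega\Subset\Oo\ \text{open},\quad 0<t_0<t_1\leq T.
\]
The spaces $H^k$, $W^{2,p}$ and $B^s_{p,q}$ are the usual Sobolev and Besov spaces, and $W^{2,1}_p(Q)$ consists of the functions with two space derivatives and one time derivative in $L^p(Q)$. We write $\|\cdot\|_{p\to q}$ for the operator norm from $L^p(\Oo)$ to $L^q(\Oo)$, $|E|$ for Lebesgue measure, and $\lambda K$ for the concentric dilate of a cube $K$. We fix $\chi\in C_c^\infty(B(0,1/8))$ with $0\leq\chi\leq1$ and $\chi=1$ on $B(0,1/16)$.

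The entropy $H(\eps,\mathcal A,X)$ is the logarithm of the least number of closed balls of radius $\eps$ in $X$ that cover $\mathcal A$. We use the Varshamov--Gilbert bound in the following form: if $\Y$ has $q\geq2$ elements, then $\Y^n$ contains at least $q^{cn}$ words any two of which differ in at least $n/4$ places, where $c>0$ is absolute.

Constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\simeq$, may depend on $\Oo,T,Q',g,u_0$ and $\sigma$. \emph{They never depend on the absorption term.}

\subsection{The observation model and the posterior}

Let $g\in C^\infty(\overline\Sigma)$ and $u_0\in C^\infty(\overline\Oo)$ agree on $\partial\Oo\times\{0\}$ and take values in $[m,M]$, where $m>0$. Define
\[
\F=\{f\in C(\overline\Oo):f\geq0\},\qquad \U=\{u_f:f\in\F\}.
\]
For $f\in\F$, problem \eqref{eq:pde} has a unique solution $u_f$, which lies in $W^{2,1}_p(Q)$ for every $p<\infty$. If $\beta$ is a Brownian motion started at $x$ and $\tau$ is its exit time from $\Oo$, then
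\begin{align}\label{eq:FK}
u_f(x,t)=\E^x\Big[\big(u_0(\beta_t)1_{\{\tau>t\}}+g(\beta_\tau,t-\tau)1_{\{\tau\leq t\}}\big)e^{-\int_0^{t\wedge\tau}f(\beta_s)ds}\Big].
\end{align}
Denoting by $u_*$ the solution for $f=0$, we read off
\begin{align}\label{eq:basic}
me^{-T\|f\|_\infty}\leq u_f\leq u_*\leq M,\qquad \|u_f-u_{f'}\|_\infty\leq MT\|f-f'\|_\infty.
\end{align}
Let $A_f=-\frac12\Delta+f$. Its Dirichlet realisation has a semigroup $P^f_t=e^{-tA_f}$, an inverse $R_f$ and eigenvalues $0<\lambda_1(f)\leq\lambda_2(f)\leq\cdots$. The map $f\mapsto R_f$ is injective.

The data follow \eqref{eq:model}, where $\sigma>0$ is fixed and the $Z_i=(X_i,T_i)$ are uniform on $Q$, independent of each other and of the errors. Their law is $P_f^N$, with expectation $\E_f^N$. Up to a constant the log-likelihood is
\[
\ell^N(f)=-\frac1{2\sigma^2}\sum_{i=1}^N(Y_i-u_f(Z_i))^2.
\]
A prior is a Borel probability measure $\Pi$ on $(\F,\|\cdot\|_\infty)$. The posterior $\Pi(\cdot\mid Y^N,Z^N)$ has $\Pi$-density proportional to $e^{\ell^N}$.

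\section{Minimax and posterior consistency results}\label{sec:results}

\subsection{Minimax rates}

Put $\gamma=\max(1,2d-2)$ and $L_\eps=\log(e+1/\eps)$, and define
\[
\Lambda_Q(\eps)=\eps^{-\gamma},\qquad
\Lambda_{Q'}(\eps)=\begin{cases}\eps^{-d/2},&d\leq3,\\ \eps^{-2}L_\eps^2,&d=4,\\ \eps^{-(d-2)}L_\eps,&d\geq5.\end{cases}
\]

\begin{theorem}\label{thm:entropy}
For $D\in\{Q,Q'\}$ and all sufficiently small $\eps>0$,
\[
H(\eps,\U,L^2(D))\simeq\Lambda_D(\eps).
\]
\end{theorem}

The relation $N\eps^2\simeq\Lambda_D(\eps)$ is solved by
\[
\eps_N(Q)=\begin{cases}N^{-1/3},&d=1,\\N^{-1/(2d)},&d\geq2,\end{cases}
\qquad
\eps_N(Q')=\begin{cases}N^{-2/(4+d)},&d\leq3,\\N^{-1/4}(\log N)^{1/2},&d=4,\\(\log N/N)^{1/d},&d\geq5.\end{cases}
\]

\begin{theorem}\label{thm:minimax}
Let $D\in\{Q,Q'\}$. As $N\to\infty$,
\[
\inf_{\hat u_N}\sup_{f\in\F}\E^N_f\|\hat u_N-u_f\|_{L^2(D)}\simeq\eps_N(D),
\]
where the infimum is over all measurable functions of the $N$ observations. Moreover, there is an $\F$-valued estimator $\hat f_N$ such that
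\begin{align}\label{eq:dev}
\sup_{f\in\F}P_f^N\big(\|u_{\hat f_N}-u_f\|_{L^2(D)}>x\big)\leq e^{-cNx^2}\qquad\text{for all }x\geq C\eps_N(D).
\end{align}
The lower bounds remain true if $f$ is required to be smooth and, for $D=Q'$, also to satisfy $\|f\|_{L^1}\leq3|\Oo|$.
\end{theorem}

Formula \eqref{eq:FK} makes sense for every Borel function $f:\Oo\to[0,\infty]$. By dominated and monotone convergence the resulting $u_f$ lie in the $L^2(Q)$-closure of $\U$, so both theorems hold for this larger class, with the same proofs. The estimator $\hat f_N$ minimises a sum of squares over a finite net, and we make no claim about its computational cost.

\subsection{Recovery of the operator}

For $d\geq2$ Brownian motion does not hit points. Hence \eqref{eq:FK} shows that adding $\lambda\chi((\cdot-x_0)/r)$ to $f$ changes $u_f$ by $o(1)$ in $L^2(Q)$ as $r\to0$, uniformly in $\lambda\geq0$. No norm of $f-f'$ can therefore be controlled by $\|u_f-u_{f'}\|_{L^2(Q)}$ on $\F$. The response of the medium to sources, however, can be controlled.

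\begin{theorem}\label{thm:stability}
For all $f,f'\in\F$,
\[
\|R_f-R_{f'}\|_{\infty\to1}\leq C\|u_f-u_{f'}\|_{L^2(Q)}^{1/2},\qquad
\|R_f-R_{f'}\|_{2\to2}\leq C\|u_f-u_{f'}\|_{L^2(Q)}^{1/(d+4)}.
\]
\end{theorem}

The stability estimate in \cite{Kek} controls the stronger distance $\|f-f'\|_{L^2}$, but it uses derivatives of $u_f-u_{f'}$ and carries a factor $e^{c\|f\vee f'\|_\infty}$. By the min-max principle, the second bound in Theorem \ref{thm:stability} also holds for $\sup_k|\lambda_k(f)^{-1}-\lambda_k(f')^{-1}|$. Combining the first with \eqref{eq:dev} for $D=Q$ gives
\[
\sup_{f\in\F}\E_f^N\|R_{\hat f_N}-R_f\|_{\infty\to1}\lesssim\eps_N(Q)^{1/2}.
\]
We do not claim that this rate, or the exponents in Theorem \ref{thm:stability}, are optimal.

\subsection{General priors and maximum likelihood}

\begin{theorem}\label{thm:bayes}
Let $D\in\{Q,Q'\}$, $f_0\in\F$ and $\delta_N\geq\eps_N(D)$. Suppose that for some $A>0$ and all large $N$ the priors $\Pi_N$ satisfy
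\begin{align}\label{eq:mass}
\Pi_N\big(f:\|u_f-u_{f_0}\|_{L^2(Q)}\leq\delta_N\big)\geq e^{-AN\delta_N^2}.
\end{align}
Then there is $L=L(A)$ such that
\[
\E^N_{f_0}\Pi_N\big(f:\|u_f-u_{f_0}\|_{L^2(D)}>L\delta_N\mid Y^N,Z^N\big)\to0.
\]
If $D=Q$, the same holds for the event $\|R_f-R_{f_0}\|_{\infty\to1}>L\delta_N^{1/2}$. In particular, for any fixed prior whose support contains $f_0$, the posterior is consistent for $u_{f_0}$ in $L^2(Q)$ and for $R_{f_0}$ in $\|\cdot\|_{2\to2}$.
\end{theorem}

By Theorem \ref{thm:entropy}, the uniform distribution on a suitable net satisfies \eqref{eq:mass} with $\delta_N=\eps_N(Q)$ for all $f_0\in\F$ simultaneously. For smooth $f_0$ and priors adapted to it, the rates in \cite{Kek} are of course faster.

Since $\U$ is totally bounded, one might expect that the prior could be dropped altogether. This is true in dimension one only.

\begin{theorem}\label{thm:mle}
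Let $f_0\in\F$, and let $\tilde f_N$ be any $\F$-valued estimator with $\ell^N(\tilde f_N)\geq\sup_\F\ell^N-N^{1/3}$.
\begin{enumerate}
\item[(i)] If $d=1$, then $\|u_{\tilde f_N}-u_{f_0}\|_{L^2(Q)}=O_{P^N_{f_0}}(N^{-1/3})$.
\item[(ii)] If $d\geq2$, then $\|u_{\tilde f_N}-u_*\|_{L^2(Q)}\to0$ in $P^N_{f_0}$-probability. Thus $u_{\tilde f_N}$ is inconsistent for every $f_0\not\equiv0$.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the main results}

The theorems are deduced from four propositions, which are proved in Section \ref{sec:props}. Call $B=K\times(s,2s)$ an \emph{admissible box} if $0<2s\leq T$ and $K$ is an open cube of side at most $\sqrt s$ with $3K\subset\Oo$.

\begin{proposition}\label{prop:box}
Uniformly over admissible boxes $B$ and $\eps>0$,
\[
H(\eps|B|^{1/2},\U,L^2(B))\lesssim\Lambda_{Q'}(\eps).
\]
If $d=1$, then also $H(\eps,\U,L^\infty(B))\lesssim\eps^{-1/2}$.
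\end{proposition}

\begin{proposition}\label{prop:boundary}
For small $\eps$ there are at least $e^{c\Lambda_Q(\eps)}$ smooth $f\in\F$ whose solutions are $\eps$-separated in $L^2(Q)$.
\end{proposition}

\begin{proposition}\label{prop:interior}
For small $\eps$ there are at least $e^{c\Lambda_{Q'}(\eps)}$ smooth $f\in\F$ with $\|f\|_{L^1}\leq3|\Oo|$ such that, for any two of them,
\[
\eps\leq\|u_f-u_{f'}\|_{L^2(Q')}\leq\|u_f-u_{f'}\|_{L^2(Q)}\leq C\eps.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
The lower bounds follow from Propositions \ref{prop:boundary} and \ref{prop:interior}. Up to a null set $Q'$ is covered by finitely many admissible boxes, so Proposition \ref{prop:box} gives the upper bound for $Q'$.

For $Q$ let $s_i=2^{-i}T$, $i\geq1$. For each $i$ take the maximal dyadic cubes $K$ with side at most $\sqrt{s_i}$ and $3K\subset\Oo$. The boxes $K\times(s_i,2s_i)$ are admissible and partition $Q$ up to a null set. We count those of volume greater than $v\in(0,|Q|)$. Put $\theta=\gamma/(\gamma+2)$. This equals $1/3$ for $d=1$ and $(d-1)/d$ for $d\geq2$, and so $\theta\geq d/(d+2)$.

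For given $i$ there are $O(s_i^{-d/2})$ cubes of side greater than $\sqrt{s_i}/2$, and their boxes have volume at most $s_i^{1+d/2}$. Summing over $i$, they contribute $O(v^{-d/(d+2)})$ to the count. Any other cube, of side $2^{-j}$ say, lies within $C2^{-j}$ of $\partial\Oo$ by maximality, so there are $O(2^{j(d-1)})$ such cubes for given $i$ and $j$. They contribute at most
\[
C\sum_i\ \sum_{j:\ v/s_i<2^{-jd}\leq T^{d/2}}2^{j(d-1)}\lesssim\sum_i(s_i/v)^\theta\lesssim v^{-\theta}.
\]
Listing the boxes $B_1,B_2,\dots$ by decreasing volume, we obtain $|B_k|\lesssim k^{-1-2/\gamma}$.

In every dimension $\Lambda_{Q'}(\eta)\lesssim\eta^{-\gamma/2}$ for $\eta\leq1$. Given $n$, put $\eta_k=(k/n)^{3/(2\gamma)}$. For $k\leq n$ approximate $u_f$ on $B_k$ to accuracy $\eta_k|B_k|^{1/2}$ using Proposition \ref{prop:box}, and for $k>n$ approximate it by zero. The logarithm of the number of approximants is at most $C\sum_{k\leq n}(n/k)^{3/4}\lesssim n$, and the squared error is at most
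\[
C\sum_{k\leq n}k^{-1-2/\gamma}(k/n)^{3/\gamma}+C\sum_{k>n}k^{-1-2/\gamma}\lesssim n^{-2/\gamma}.
\]
It remains to take $n\simeq\eps^{-\gamma}$.
\end{proof}

For $d=1$ we may use the uniform nets of Proposition \ref{prop:box} on $B_1,\dots,B_n$ and the bounds $0\leq u_f\leq M$ elsewhere. This gives $e^{C/\eps}$ pairs $(u^-,u^+)$ such that every $u_f$ satisfies, for one of them,
\begin{align}\label{eq:bracket}
0\leq u^-\leq u_f\leq u^+\leq M,\qquad\|u^+-u^-\|_{L^2(Q)}\leq\eps.
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The passage from entropy to risk is standard, see \cite{YB}.

1. Choose an $\eps_N(D)$-net of $\U$ in $L^2(D)$ that consists of at most $e^{CN\eps_N(D)^2}$ elements of $\U$. Let $u_{\hat f_N}$ minimise $S(v)=\sum_i1_D(Z_i)(Y_i-v(Z_i))^2$ over the net. Let $u=u_f$ be the truth, $a,b\in\U$ and $\lambda=1/(8\sigma^2)$. Integrating out $W_i$, and evaluating all functions at $Z_i$, we get
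\[
\E\big[e^{\lambda((Y_i-a)^2-(Y_i-b)^2)}\mid Z_i\big]
=e^{\lambda((a-u)^2-(b-u)^2+(a-b)^2/4)}
\leq e^{\frac\lambda2(3(a-u)^2-(b-u)^2)}.
\]
Since $a,b,u$ take values in $[0,M]$, this is at most $1+C(a-u)^2-c(b-u)^2$. Markov's inequality yields
\[
P_f^N(S(b)\leq S(a))\leq\exp\big(CN\|a-u\|^2_{L^2(D)}-cN\|b-u\|_{L^2(D)}^2\big).
\]
Take for $a$ the net point closest to $u$, and sum over the net points $b$ at distance more than $x$ from $u$. This proves \eqref{eq:dev}, and hence the upper bound for the risk.

2. For small $\eps$ there are $e^{c\Lambda_D(\eps)}$ smooth potentials whose solutions are $\eps$-separated in $L^2(D)$ and have $L^2(Q)$-diameter at most $C\eps$. For $D=Q'$ this is Proposition \ref{prop:interior}. For $D=Q$, cover the family of Proposition \ref{prop:boundary} by $\exp(C(A\eps)^{-\gamma})$ balls of radius $A\eps$, with $A$ a large constant, and keep the members in the most populated ball. Within such a family
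\[
KL(P_f^N,P_{f'}^N)=\frac{N}{2\sigma^2|Q|}\|u_f-u_{f'}\|_{L^2(Q)}^2\lesssim N\eps^2.
\]
By Fano's inequality, every estimator has, for some member of the family, error at least $\eps/2$ with probability at least $1-(CN\eps^2+\log2)/(c\Lambda_D(\eps))$. This exceeds $1/2$ when $\eps$ is a small multiple of $\eps_N(D)$ and $N$ is large.
\end{proof}

For the stability estimate we average in time. Given $f\in\F$, let
\begin{align}\label{eq:US}
U=\int_0^T\Big(1-\frac tT\Big)u_f(\cdot,t)\,dt,\qquad S=u_0-\frac1T\int_0^Tu_f(\cdot,t)\,dt.
\end{align}
Then $U\in W^{2,p}(\Oo)$ for all $p<\infty$, and integration by parts in $t$ gives $A_fU=S$. Moreover $|S|\leq M$, $0<U\leq MT$ on $\overline\Oo$, and $U\geq mT/2$ on $\partial\Oo$. Neither $U$ nor $R_f\phi$ has a Lipschitz constant that is uniform in $f$, but their quotient does wherever $U$ is not small.

\begin{proposition}\label{prop:quotient}
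Let $f\in\F$, $\|\phi\|_\infty\leq1$ and $v=R_f\phi/U\in C^1(\overline\Oo)$. Then $|v|\leq C$, and for all $\eta>0$ and $x_1,x_2\in\overline\Oo$ with $U(x_1),U(x_2)\geq\eta$,
\[
|v(x_1)-v(x_2)|\leq C\eta^{-3/2}|x_1-x_2|.
\]
In particular $|\nabla v|\leq CU^{-3/2}$ on $\Oo$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:stability}]
Let $U',S'$ correspond to $f'$ in \eqref{eq:US}, and put $W=|U-U'|$ and $\kappa=\|u_f-u_{f'}\|_{L^2(Q)}$. Then $\|W\|_{L^2}+\|S-S'\|_{L^2}\lesssim\kappa$. Let $\phi$ and $v$ be as in Proposition \ref{prop:quotient}. We use the variational formula
\begin{align}\label{eq:var}
\langle R_f\phi,\phi\rangle=\max_{w\in H_0^1}\big(2\langle\phi,w\rangle-\mathcal E_f(w)\big),\qquad\mathcal E_f(w)=\int_\Oo\tfrac12|\nabla w|^2+fw^2,
\end{align}
and the identity $|\nabla(ab)|^2=a^2|\nabla b|^2+\nabla a\cdot\nabla(ab^2)$. The maximiser in \eqref{eq:var} is $Uv$. Testing $A_fU=S$ with $Uv^2$ therefore gives
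\begin{align}\label{eq:exact}
\langle R_f\phi,\phi\rangle=\int_\Oo2\phi Uv-SUv^2-\tfrac12U^2|\nabla v|^2.
\end{align}

Let $0<\eta\leq mT/2$, so that $\partial\Oo\subset\{U\geq\eta\}$. By Proposition \ref{prop:quotient} and McShane's extension theorem there is a function $\tilde v$ that equals $v$ on $\{U\geq\eta\}$, is bounded by $C$ and has Lipschitz constant $C\eta^{-3/2}$. It vanishes on $\partial\Oo$. Put $V=(U'-2\eta)^+$. Almost everywhere we have $\nabla V\cdot\nabla(V\tilde v^2)=\nabla U'\cdot\nabla(V\tilde v^2)$ and, since $f'\geq0$, also $f'V^2\leq f'U'V$. Testing $A_{f'}U'=S'$ with $V\tilde v^2$, we find
\[
\mathcal E_{f'}(V\tilde v)\leq\int_\Oo\tfrac12V^2|\nabla\tilde v|^2+S'V\tilde v^2.
\]
Hence, by \eqref{eq:var} for $f'$,
\begin{align}\label{eq:trial}
\langle R_{f'}\phi,\phi\rangle\geq\int_\Oo2\phi V\tilde v-S'V\tilde v^2-\tfrac12V^2|\nabla\tilde v|^2.
\end{align}

We compare the integrands. On $\{U\geq\eta\}$ we have $\tilde v=v$ and $|V-U|\leq2\eta+W$, while on $\{U<\eta\}$ we have $V\leq W$. Thus $|V\tilde v^k-Uv^k|\lesssim\eta+W$ for $k=1,2$. Next, $V\leq a+b$ with $a=(U-\eta)^+$ and $b=(W-\eta)^+\leq\min(W,W^2/\eta)$. On the open set $\{a>0\}$ we have $\nabla\tilde v=\nabla v$ and $a|\nabla v|^2\lesssim U^{-2}\leq\eta^{-2}$. It follows that
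\[
V^2|\nabla\tilde v|^2\leq a^2|\nabla v|^2+2ab|\nabla v|^2+b^2|\nabla\tilde v|^2\leq U^2|\nabla v|^2+C\eta^{-3}W^2.
\]
Subtracting \eqref{eq:trial} from \eqref{eq:exact} now gives
\[
\langle(R_f-R_{f'})\phi,\phi\rangle\lesssim\eta+\kappa+\eta^{-3}\kappa^2.
\]
Since $\kappa\leq M|Q|^{1/2}$, we may take $\eta=c\kappa^{1/2}$ (or let $\eta\to0$ if $\kappa=0$), and the right side becomes $O(\kappa^{1/2})$. Exchanging $f$ and $f'$ and polarising proves the first estimate.

For the second let $p=2+4/d$. The energy estimate and the embedding $H_0^1\subset L^p$ show that $\|R_f\|_{p'\to p}\leq C$ for all $f\in\F$. Apply the Riesz--Thorin theorem to $R_f-R_{f'}$, with weight $2/(d+4)$ on the norm $\|\cdot\|_{\infty\to1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bayes}]
We use the testing argument of \cite{GGV}. Let $G$ be the set of $f\in\F$ with $\|u_f-u_{f_0}\|_{L^2(D)}>L\delta_N$, and let $\Psi$ be the indicator of the event $\|u_{\hat f_N}-u_{f_0}\|_{L^2(D)}>L\delta_N/2$. For large $L$, \eqref{eq:dev} gives
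\[
\E^N_{f_0}\Psi+\sup_{f\in G}\E^N_f(1-\Psi)\leq2e^{-cL^2N\delta_N^2}.
\]
By \eqref{eq:basic}, the first two moments under $f_0$ of the log-likelihood ratio of one observation are $O(\|u_f-u_{f_0}\|_{L^2(Q)}^2)$. Since $N\delta_N^2\to\infty$, condition \eqref{eq:mass} and the inequalities of Jensen and Chebyshev \cite[Lemma 8.1]{GGV} show that
\[
\int e^{\ell^N(f)-\ell^N(f_0)}d\Pi_N(f)\geq e^{-(A+C)N\delta_N^2}
\]
with probability tending to one. By Fubini's theorem,
\[
\E^N_{f_0}\Pi_N(G\mid Y^N,Z^N)\leq o(1)+2e^{(A+C-cL^2)N\delta_N^2},
\]
which tends to zero for $L=L(A)$ large. The assertion about $R_f$ follows from Theorem \ref{thm:stability}. Finally, if $f_0$ is in the support of a fixed prior, then by \eqref{eq:basic} condition \eqref{eq:mass} holds for large $N$ with $A=1$ and any constant $\delta_N=\delta>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mle}]
(i) Let $\varphi_\sigma$ be the density of $\sigma W_1$. The function $\sup_{0\leq a\leq M}|\partial_a\varphi_\sigma^{1/2}(y-a)|$ is square integrable in $y$. Taking the infimum and supremum of $\varphi_\sigma(y-a)$ over $u^-(z)\leq a\leq u^+(z)$ in \eqref{eq:bracket}, we see that the densities of $(Y_1,Z_1)$ have Hellinger bracketing entropy $H_{[\,]}(\eps)\lesssim1/\eps$.

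By \cite[Theorem 1]{WS}, if $\int_0^\eps H_{[\,]}^{1/2}\leq c\sqrt N\eps^2$, then with probability at least $1-4e^{-cN\eps^2}$ every density at Hellinger distance at least $\eps$ from the true one has log-likelihood ratio below $-cN\eps^2$. This applies with $\eps=LN^{-1/3}$ and $L$ large, and then $cN\eps^2>N^{1/3}$. As the regression functions are uniformly bounded, the Hellinger distance is equivalent to their $L^2(Q)$-distance, and (i) follows.

(ii) Almost surely the $X_i$ are distinct. We claim that the vectors $(u_f(Z_i))_{i\leq N}$, $f\in\F$, are then dense in $\prod_i[0,u_*(Z_i)]$. Let $0<a_i\leq u_*(Z_i)$ and $\chi_i=\chi((\cdot-X_i)/r)$. By \eqref{eq:FK}, $u_{\lambda\chi_i}(Z_i)$ decreases continuously from $u_*(Z_i)$ to $0$ as $\lambda$ goes from $0$ to $\infty$, so it equals $a_i$ at some $\lambda_i$. For $f=\sum_j\lambda_j\chi_j$,
\[
|u_f(Z_i)-a_i|\leq M\,\mathbb P^{X_i}\Big(\beta\text{ enters }\bigcup_{j\neq i}B(X_j,r)\text{ before time }T\Big).
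\]
The right side tends to zero with $r$, because points are polar. This proves the claim.

The likelihood can thus be maximised separately at each design point. Put $p=u_*-u_f\geq0$. If $Y_i\geq M$, the optimal value at $Z_i$ is $u_*(Z_i)$, and using $u_f(Z_i)$ instead increases the squared residual by at least $p(Z_i)^2$. Therefore
\begin{align}\label{eq:deficit}
\sup_\F\ell^N-\ell^N(f)\geq\frac1{2\sigma^2}\sum_{i:\,Y_i\geq M}p(Z_i)^2.
\end{align}
Fix $\eta>0$. Choose a compact $K\subset\Oo$ with nonempty interior and $s_0\in(0,T/2)$ such that $M^2|Q\setminus(K\times(0,T-2s_0))|\leq\eta^2/2$. If $\|p\|_{L^2(Q)}\geq\eta$, then $\int_Kp(\cdot,s)\geq\eta^2/(2MT)$ for some $s<T-2s_0$. Since $(\partial_t-\frac12\Delta)p=fu_f\geq0$ and $p=0$ on $\Sigma$, we have $p(\cdot,t)\geq P^0_{t-s}p(\cdot,s)$ for $t>s$. The Dirichlet heat kernel is bounded below on $K\times K\times[s_0,T]$. Hence $p\geq c_\eta>0$ on $K\times(T-s_0,T)$, with $c_\eta$ independent of $f$.

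With probability tending to one, a fixed positive proportion of the observations have $Z_i$ in this set and $Y_i\geq M$. On that event the right side of \eqref{eq:deficit} is at least $c'_\eta N$ for all $f$ with $\|u_f-u_*\|_{L^2(Q)}\geq\eta$, and for large $N$ no such $f$ can equal $\tilde f_N$.
\end{proof}

\subsection{Proofs of the Propositions}\label{sec:props}

The first lemma collects the regularity that holds uniformly on $\F$. It depends on $f$ being independent of time. We use Kato's inequalities \cite{Kato}: if $v$ and $\Delta v$ are locally integrable, then $\Delta|v|\geq\operatorname{sgn}(v)\Delta v$ and $\Delta v^+\geq1_{\{v>0\}}\Delta v$ as distributions.

\begin{lemma}\label{lem:reg}
Let $f\in\F$, $k\geq0$, $0<t\leq T$ and $v=\partial_t^ku_f(\cdot,t)$. Then $\Delta v\in L^\infty(\Oo)$, and for every cube $K$ of side $r\leq\sqrt t$ with $3K\subset\Oo$,
\[
\|v\|_{L^\infty(\Oo)}+r^{2-d}\|\Delta v\|_{L^1(2K)}\leq C_kt^{-k}.
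\]
\end{lemma}

\begin{proof}
We first recall the complex-time argument for derivatives of heat kernels, cf.\ \cite{Dav}. The kernel of $P_s=P_s^f$ satisfies $0\leq p_s(x,y)\leq(2\pi s)^{-d/2}e^{-|x-y|^2/(2s)}$. By the eigenfunction expansion it extends holomorphically to $\operatorname{Re}z>0$, with $|p_z(x,y)|^2\leq p_{\operatorname{Re}z}(x,x)p_{\operatorname{Re}z}(y,y)$. So $(\pi t)^{d/2}|p_z(x,y)|$ is at most $1$ on the disc $|z-t|<t/2$, and at most $e^{-|x-y|^2/(3t)}$ on its real diameter. The two-constants theorem in each half-disc bounds it by $e^{-c|x-y|^2/t}$ for $|z-t|\leq t/4$. Cauchy's estimate and integration in $y$ give
\begin{align}\label{eq:analytic}
\|\partial_t^kP_t\|_{\infty\to\infty}\leq C_kt^{-k}.
\end{align}
Let $E(t)$ solve $A_fE(t)=0$ with boundary values $g(\cdot,t)$. The maximum principle gives $\|E^{(j)}(t)\|_\infty\leq\|\partial_t^jg\|_\infty$, and Duhamel's formula reads
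\[
u_f(\cdot,t)=E(t)+P_t(u_0-E(0))-\int_0^tP_sE'(t-s)\,ds.
\]
The $k$th derivative of the integral is $\sum_{j=1}^k\partial_t^{k-j}P_tE^{(j)}(0)+\int_0^tP_sE^{(k+1)}(t-s)\,ds$. Hence $t\mapsto u_f(\cdot,t)$ is smooth with values in $L^\infty$, and \eqref{eq:analytic} gives the bound on $\|v\|_\infty$.

Differentiating the equation gives $\frac12\Delta v=fv+w$ with $w=\partial_t^{k+1}u_f(\cdot,t)$, and so $f|v|\leq\frac12\Delta|v|+|w|$ by Kato's inequality. Test this with $\varphi\in C_c^\infty(3K)$ such that $0\leq\varphi\leq1$, $\varphi=1$ on $2K$ and $|\Delta\varphi|\lesssim r^{-2}$. We obtain
\[
\int_{2K}f|v|+|w|\leq C_k\big(r^{d-2}t^{-k}+r^dt^{-k-1}\big),
\]
which proves the bound on $\Delta v$ because $r^2\leq t$.
\end{proof}

Let $K_0=(-\frac12,\frac12)^d$, and let $\B$ be the set of functions $v$ on $2K_0$ with bounded Laplacian such that $\|v\|_\infty\leq1$ and $\|\Delta v\|_{L^1}\leq1$.

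\begin{lemma}\label{lem:B}
For all $\eps>0$ we have $H(\eps,\B,L^2(K_0))\lesssim\Lambda_{Q'}(\eps)$. If $d=1$, the same holds in $L^\infty(K_0)$.
\end{lemma}

\begin{proof}
The entropy vanishes for $\eps\geq1$, so it suffices to consider $\eps\leq1/2$. For $\varphi\in C_c^\infty(2K_0)$ we have $\int\varphi|\nabla v|^2=\int\frac12v^2\Delta\varphi-\varphi v\Delta v$, so $\B$ is locally bounded in $H^1$. Multiplying $v\in\B$ by a fixed cutoff gives a function $w$, compactly supported in $2K_0$, with $w=v$ on $K_0$ and
\[
\|w\|_\infty+\|\nabla w\|_{L^2}+\|\Delta w\|_{L^1}\leq C.
\]

Let $d\leq3$. Since $(1-\Delta)w$ is bounded in $L^1\subset B^0_{1,\infty}$, the function $w$ is bounded in $B^2_{1,\infty}$. On a ball, the embedding $B^2_{1,\infty}\subset B^0_{p,q}$ has entropy numbers of order $n^{-2/d}$ whenever $2>d(1-1/p)$, see \cite[Section 3.3]{ET}. Apply this to $B^0_{2,2}=L^2$ and, for $d=1$, to $B^0_{\infty,1}\subset L^\infty$.

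Let $d\geq4$. Denote by $w_\eps$ and $\Gamma_\eps$ the mollifications at scale $\eps$ of $w$ and of the fundamental solution of $\Delta$. Then $\|w-w_\eps\|_{L^2}\lesssim\eps$ and $w_\eps=\int\Gamma_\eps(\cdot-y)\Delta w(y)\,dy$. We have $|\Gamma_\eps(x)|\lesssim(\eps+|x|)^{2-d}$ and $|\nabla\Gamma_\eps|\lesssim\eps^{1-d}$. Rounding $y\in2K_0$ to a grid of mesh $\eps^d$ shows that $w$ is within $C\eps$, in $L^2(K_0)$, of the convex hull of $O(\eps^{-d^2})$ fixed functions $\pm C\Gamma_\eps(\cdot-y)$. Their squared norms are at most $CJ$, where $J=L_\eps$ if $d=4$ and $J=\eps^{4-d}$ if $d\geq5$.

We now use Maurey's sampling argument \cite{Pis}. An average of $n$ independent draws from the weights of a convex combination approximates it with mean squared error at most $CJ/n$. For $n=\lceil J\eps^{-2}\rceil$ the set of all such averages is therefore a $C\eps$-net. The logarithm of its cardinality is $O(nL_\eps)=O(\Lambda_{Q'}(\eps))$.
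\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:box}]
Let $K$ have centre $x_K$ and side $r$, and expand
\[
u_f\big(x_K+r\xi,\ s(3+\cos\vartheta)/2\big)=\sum_{j\geq0}a_j(\xi)\cos j\vartheta,\qquad\xi\in2K_0.
\]
By Lemma \ref{lem:reg}, the left side and its first six derivatives in $\vartheta$ belong to $C\B$ for each $\vartheta$. Integration by parts gives $a_j\in C(1+j)^{-6}\B$. Approximate $a_j$ to accuracy $\eps(1+j)^{-2}/2$ using Lemma \ref{lem:B}. For large $j$ the approximant can be taken to be zero. The total error is at most $\eps$ for every $\vartheta$. Since $\Lambda_{Q'}(\lambda\eps)\leq\lambda^{-1/2}\Lambda_{Q'}(\eps)$ for $\lambda\geq1$, the total entropy is at most
\[
C\sum_j\Lambda_{Q'}\big(c\eps(1+j)^4\big)\lesssim\Lambda_{Q'}(\eps)\sum_j(1+j)^{-2}.
\]
For $d=1$ the same argument applies in the uniform norm.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:boundary}]
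Let $r$ be small. If $d\geq2$, choose $n\simeq r^{1-d}$ disjoint balls $B_i=B(x_i,r)$ with $\varrho(x_i)=2r$, and let $I=(0,T)$. If $d=1$, choose $n\simeq r^{-1}$ disjoint intervals $B_i=B(x_i,r)\subset\Oo$, and let $I=(0,r^2)$. In both cases $nr^d|I|\simeq n^{-2/\gamma}$. With $\chi_i=\chi((\cdot-x_i)/r)$ define
\[
f_b=r^{-2}\sum_ib_i\chi_i,\qquad b\in\{0,1\}^n.
\]
Since $f_b\leq r^{-2}$, formula \eqref{eq:FK} gives
\[
u_{f_b}(x,t)\geq me^{-1}\mathbb P^x(t\wedge\tau\leq r^2)\geq c\qquad\text{on }B_i\times I.
\]
Indeed, for $d=1$ the probability is one. For $d\geq2$ there is a ball of radius $r$ outside $\Oo$ within distance $5r$ of $x$, and it contains $\beta_{r^2}$ with probability at least $c$.

Suppose $b_i=1$ and $b_i'=0$. Then $w=u_{f_{b'}}-u_{f_b}$ satisfies $(\partial_t-\frac12\Delta)w=r^{-2}\chi_iu_{f_b}$ on $B_i\times I$. Test with $\chi_i(x)\varphi(t/|I|)$ for a fixed nonzero $0\leq\varphi\in C_c^\infty(0,1)$. As $|I|\geq r^2$, we get $r^d|I|\lesssim\int_{B_i\times I}|w|$, and hence $r^d|I|\lesssim\int_{B_i\times I}w^2$. If $b$ and $b'$ differ in at least $n/4$ places, it follows that $\|w\|_{L^2(Q)}\gtrsim n^{-1/\gamma}$. The Varshamov--Gilbert bound with $n\simeq\eps^{-\gamma}$ completes the proof.
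\end{proof}

For $d\geq4$ the potentials in Proposition \ref{prop:interior} will be tall and narrow, and we cannot linearise the forward map. Instead we prescribe a perturbation of the solution and compute the potential from it, by the classical ground state transformation. Fix a closed cube $K\subset\omega$, and let $\bar u$ be the solution for $f=1$. It is smooth on $K\times[0,T]$ and at least $me^{-T}$.

\begin{lemma}\label{lem:ground}
Let $h$ be smooth and supported in $K$, with $|h|\leq1/2$ and $\Delta h\geq-1$. Then $f_h=1+\Delta h/(2(1+h))$ belongs to $\F$, satisfies $\|f_h\|_{L^1}\leq3|\Oo|$, and
\[
u_{f_h}=(1+h)(\bar u+z_h),\qquad\int_0^T\|z_h(\cdot,t)\|^2_{H^1}dt\lesssim\|h\|_{L^2}^2.
\]
\end{lemma}

\begin{proof}
We have $0\leq f_h\leq1+|\Delta h|$, and $\int|\Delta h|=2\int(\Delta h)^-\leq2|\Oo|$. Put $\psi=1+h$. Substitution shows that $v=u_{f_h}/\psi$ solves $\psi^2(\partial_tv+v)=\frac12\nabla\cdot(\psi^2\nabla v)$. Thus $z=v-\bar u$ vanishes on $\Sigma$, has initial value $-u_0h/\psi$, and satisfies
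\[
\psi^2(\partial_tz+z)-\tfrac12\nabla\cdot(\psi^2\nabla z)=(1-\psi^2)(\partial_t\bar u+\bar u)-\tfrac12\nabla\cdot\big((1-\psi^2)\nabla\bar u\big).
\]
Testing with $z$, and using $1/2\leq\psi\leq3/2$ and $|1-\psi^2|\leq3|h|$, we get
\[
\frac{d}{dt}\int\psi^2z^2+c\|z\|_{H^1}^2\leq C\|h\|_{L^2}\|z\|_{H^1}.
\]
Young's inequality and integration in time finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:interior}]
Divide $K$ into $n$ equal cubes of side $l\simeq n^{-1/d}$, with centres $x_i$, where $n$ is a large $d$th power.

1. We construct $\zeta\in C_c^\infty(B(0,l/8))$ and a set $\Y\subset B(0,l/4)$ of $q\geq2$ points such that
\begin{align}\label{eq:zeta}
0\leq\zeta\leq1,\qquad\Delta\zeta\leq C,\qquad\|\zeta(\cdot-y)-\zeta(\cdot-y')\|_{L^2}\geq c\|\zeta\|_{L^2}
\end{align}
for distinct $y,y'\in\Y$. If $d\leq3$, take $\zeta=l^2\chi(\cdot/l)$ and $\Y=\{\pm le_1/8\}$. The two translates then have disjoint supports.

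If $d\geq4$, put $r=l^{d/(d-2)}$, $s=\sqrt{rl}$ and
\[
\zeta=\chi(\cdot/l)\,b,\qquad b(x)=(1+|x|^2/r^2)^{-(d-2)/2}.
\]
The function $b$ is superharmonic, and the terms of $\Delta\zeta$ that contain derivatives of $\chi$ are $O(r^{d-2}l^{-d})=O(1)$. Let $\Y$ be a maximal $4s$-separated subset of $B(0,l/4)$, so that $\log q\simeq\log n$. For large $n$ we have $r\leq s\leq l/16$. If $|x-y|<s$, then $|x-y'|\geq3s$, and so $\zeta(x-y')\leq\frac12b(x-y)=\frac12\zeta(x-y)$. The last part of \eqref{eq:zeta} now follows from
\[
\int_{|x|<s}b^2\simeq\int_{|x|<l}b^2\simeq\begin{cases}r^4\log n,&d=4,\\r^d,&d\geq5.\end{cases}
\]

Put $\eta_n=\sqrt n\|\zeta\|_{L^2}$. For $d\leq3$, $d=4$ and $d\geq5$ this is of order $n^{-2/d}$, $(\log n/n)^{1/2}$ and $n^{-1/(d-2)}$ respectively. In all three cases
\begin{align}\label{eq:count}
n\log q\simeq\Lambda_{Q'}(\eta_n).
\end{align}

2. For each word $(y_i)$ of a Varshamov--Gilbert subset of $\Y^n$ let
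\[
h=-a\sum_{i=1}^n\zeta(\cdot-x_i-y_i),
\]
with a small constant $a>0$ to be chosen. Each summand is supported in its own cube, and Lemma \ref{lem:ground} applies. We have $\|h\|_\infty\leq a$ and $\|h\|_{L^2}=a\eta_n$, whence $\|u_{f_h}-\bar u\|_{L^2(Q)}\lesssim a\eta_n$.

Let $h,h'$ come from distinct words, and put $k=h-h'$. Then $\|k\|_{L^2}\geq ca\eta_n$, and $k$ has mean zero on each cube. By Lemma \ref{lem:ground},
\[
u_{f_h}-u_{f_{h'}}=k\bar u+(z_h-z_{h'})+(hz_h-h'z_{h'}).
\]
Multiply by $k/\|k\|_{L^2}$ and integrate over $Q'$. The first term gives at least $c\|k\|_{L^2}$. The second is $O(la\eta_n)$ by Poincar\'e's inequality on each cube, and the third is $O(a^2\eta_n)$. Therefore
\[
\|u_{f_h}-u_{f_{h'}}\|_{L^2(Q')}\geq(c-Cl-Ca)\,a\eta_n,
\]
with $c,C$ independent of $a$ and $n$. Fix $a$ so small that the right side is at least $ca\eta_n/2$ for large $n$. The values of $\eta_n$ at consecutive $d$th powers are comparable, so for each small $\eps$ we can choose $n$ with $\eps\leq ca\eta_n/2\lesssim\eps$. The count follows from \eqref{eq:count}.
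\end{proof}

It remains to prove Proposition \ref{prop:quotient}. We use the theorem of Caffarelli, Jerison and Kenig \cite[Theorem 1.3 and Remark 1.5]{CJK}, see also \cite{Vel}, in the following form. Let $d\geq2$, and let $z_1,z_2$ be Lipschitz functions on $B(0,2)$ with
\begin{align}\label{eq:phases}
0\leq z_i\leq1,\qquad z_1z_2=0,\qquad\Delta z_i\geq-1\ \text{ as distributions}.
\end{align}
Then, with a constant depending only on $d$,
\begin{align}\label{eq:CJK}
\prod_{i=1}^2\frac1{s^2}\int_{B(0,s)}\frac{|\nabla z_i|^2}{|x|^{d-2}}\,dx\leq C\qquad\text{for }0<s\leq1.
\end{align}
We need it in a pointwise form.

\begin{lemma}\label{lem:product}
Let $d\geq1$ and let the Lipschitz functions $z_1,z_2$ satisfy \eqref{eq:phases}. If $|\xi_1|,|\xi_2|\leq r\leq1/2$, then $z_1(\xi_1)z_2(\xi_2)\leq Cr^2$.
\end{lemma}

\begin{proof}
Adding a dummy variable if necessary, we may assume $d\geq2$. Let $B=B(0,2r)$ and let $\bar z_i$ be the mean of $z_i$ over $B$. By $z_1z_2=0$, Poincar\'e's inequality and \eqref{eq:CJK},
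\[
\bar z_1\bar z_2=-\frac1{|B|}\int_B(z_1-\bar z_1)(z_2-\bar z_2)\lesssim r^2\prod_{i=1}^2\Big(\frac1{|B|}\int_B|\nabla z_i|^2\Big)^{1/2}\lesssim r^2.
\]
The mean value inequality on $B(\xi_i,r)$ gives $z_i(\xi_i)\leq2^d\bar z_i+r^2$. Multiply these two bounds and use $\bar z_i\leq1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:quotient}]
Put $y=R_f\phi$. By \eqref{eq:FK} we have $u_f(\cdot,t)\geq mP^f_t1$, and so $U\geq\frac m2\int_0^{T/2}P_t^f1\,dt$. Since $\|P_t^f1\|_\infty\leq\|P_t^01\|_\infty\leq Ce^{-ct}$,
\[
|y|\leq R_f1=\sum_{k\geq0}\int_0^{T/2}P^f_tP^f_{kT/2}1\,dt\lesssim\int_0^{T/2}P^f_t1\,dt\lesssim U.
\]
Also $|y|\leq R_01\lesssim\varrho$. Thus $|v|\leq C$ everywhere, and $|v|\lesssim\varrho/\eta$ on $\{U\geq\eta\}$.

Let $x_1\neq x_2$ lie in this set, which forces $\eta\leq MT$, and put $s=\varrho(x_1)$. If $|x_1-x_2|\geq s/4$, then $\varrho(x_i)\leq5|x_1-x_2|$ for both $i$, so $|v(x_1)|+|v(x_2)|\lesssim|x_1-x_2|/\eta$, which suffices.

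Suppose $|x_1-x_2|<s/4$, and put $a=(v(x_1)+v(x_2))/2$. After changing the sign of $\phi$ if necessary, $0\leq a\lesssim\min(1,s/\eta)$. The function $z=y-aU$ satisfies
\begin{align}\label{eq:signs}
-z(x_1)z(x_2)=\tfrac14U(x_1)U(x_2)|v(x_1)-v(x_2)|^2\geq\tfrac14\eta^2|v(x_1)-v(x_2)|^2.
\end{align}
Moreover $|A_fz|=|\phi-aS|\leq C$. Because $f\geq0$, Kato's inequality gives both $\Delta z^+\geq-C$ and $\Delta z^-\geq-C$, and $f$ no longer appears. On $B(x_1,s)$ we have $z^+\leq|y|\lesssim s$ and $z^-\leq|y|+aU\lesssim s/\eta$. For a sufficiently large constant $C_0$ the functions
\[
z_1(\xi)=\frac{z^+(x_1+s\xi/2)}{C_0s},\qquad z_2(\xi)=\frac{\eta\,z^-(x_1+s\xi/2)}{C_0s}
\]
therefore satisfy \eqref{eq:phases}. Lemma \ref{lem:product} with $r=2|x_1-x_2|/s$ yields
\[
-z(x_1)z(x_2)\lesssim\frac{s^2}\eta\cdot\frac{|x_1-x_2|^2}{s^2}=\frac{|x_1-x_2|^2}\eta.
\]
Together with \eqref{eq:signs} this is the Lipschitz bound. Applying it near a point $x$ with $\eta=U(x)/2$ gives the bound on $\nabla v(x)$.
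\end{proof}

\end{document}
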